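# Change Points in Functional Regression Time Series: Independent-Data Rates under Logarithmic Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider changes in the slope of a functional linear regression whose covariates and errors form a stationary time series. Existing theory requires dependence so weak that each slope can be estimated as accurately as from independent data. We prove that this requirement is unnecessary. We assume two moments, a small-ball condition and absolute regularity at a logarithmic rate. In this class the slopes cannot be estimated at any polynomial rate, and least squares can be inconsistent for a change point even when it is given the true slopes. Nevertheless, the jump in the slope can be estimated with squared prediction error $O_{\mathbb P}(n^{-2r/(2r+1)})$, and a change of size $\kappa$ above this scale can be located within $O_{\mathbb P}(\kappa^{-2})$. These are the minimax rates for independent Gaussian data. We also construct an asymptotically valid confidence interval of length $O_{\mathbb P}(\kappa^{-2})$ for both vanishing and non-vanishing changes. The procedures run in polynomial time and allow a growing number of changes. A Gaussian example shows that the mixing-rate condition cannot be removed.

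## 1 Introduction

Functional linear regression relates a scalar response to a random curve. For independent data and a slope in a reproducing kernel Hilbert space (RKHS), the minimax prediction risk is $n^{-2r/(2r+1)}$, where $r$ describes the joint spectral decay of the kernel and the covariance (Cai and Yuan, 2012). Curves recorded over time bring two further difficulties: they are dependent, and the slope may change.

We study the model of Kumar, Xu, Cho and Wang (2024),
$$y_j=\langle X_j,\beta_j^*\rangle_{\mathcal L^2}+\varepsilon_j,\qquad 1\le j\le n. \tag{1}$$
The sequence $(X_j,\varepsilon_j)$ is stationary. The slope changes immediately after each of the unknown times $\eta_1<\dots<\eta_{\mathcal K}$ and is otherwise constant. We put $\eta_0=0$ and $\eta_{\mathcal K+1}=n$.

Tests for changes in functional regression were developed by Horváth and Reeder (2012) and Kutta, Dierickx and Dette (2022). The closest work is Kumar et al. (2024). They locate a change of size $\kappa$ within $O_{\mathbb P}(\kappa^{-2})$, assuming six moments and $\sum_m m^{1/3}\alpha^{1/3}(m)<\infty$ for the strong mixing coefficients. Their confidence intervals cover vanishing changes, and they leave the non-vanishing case open.

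Stronger dependence usually slows estimation. Under long memory, changes of fixed size can still be located within $O_{\mathbb P}(1)$ (Lavielle and Moulines, 2000; Ben Hariz, Wylie and Zhang, 2007), but classical estimators deteriorate for small changes (Horváth and Kokoszka, 1997). Nonparametric regression under slowly decaying dependence is studied by Deb and Mukherjee (2024), Caron Parte, Dedecker and Michel (2026), and Lovas and Tukora (2026). Deb and Mukherjee recover independent-data rates when the function class is complex enough relative to a polynomial mixing rate.

We show that a change in a slope can be far easier to estimate than the slope. A rare, long episode in the noise may carry part of the regression function. Keeping such episodes inflates the variance, and removing them creates a bias. Under stationarity, however, this bias is the same on both sides of a change. We can therefore suppress episodes at every time scale and let the biases cancel.

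### 1.1 List of contributions

- We estimate the jump at the independent-data minimax rate whenever the absolute regularity coefficients are $O(\log^{-3}m)$ (Theorem 1). This includes every polynomial rate. The errors need not be uncorrelated with the covariates.
- We recover the number of changes and locate each at the optimal rate $\kappa^{-2}$ (Theorems 2 and 3).
- We prove that slope estimation and least-squares localization are strictly slower in the same class (Theorem 4).
- We give one confidence interval that is valid for both vanishing and non-vanishing changes (Theorem 5). It needs no long-run variance, which may be infinite here.

Several ingredients have precedents. The gapped binary blocks follow Merlevède, Peligrad and Rio (2009), and the variance recursion resembles that of Ibragimov (1975) for $\rho$-mixing sequences. Hierarchical robust aggregation appears in Rousseeuw and Bassett (1990), iterated centred clipping in Karimireddy, He and Jaggi (2021), and blockwise ridge regression in Zhang, Duchi and Wainwright (2015). We also use the small-ball method (Koltchinskii and Mendelson, 2015). Perron and Yamamoto (2015) observed that endogeneity need not obstruct break dating. To our knowledge, the separation of rates proved here is new.

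### 1.2 Basics of RKHS

Let $K$ be a bounded kernel on a compact set, with separable RKHS $\mathcal H$, inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Put $x_j=\int K(\cdot,u)X_j(u)\,du$, so that $\langle x_j,f\rangle=\langle X_j,f\rangle_{\mathcal L^2}$ for $f\in\mathcal H$.

Let $T=\mathbb E(x_1\otimes x_1)$, with eigenpairs $(s_l,\phi_l)$. Its nonzero eigenvalues are those of $K^{1/2}\Sigma K^{1/2}$, where $\Sigma(u,v)=\mathbb E X_1(u)X_1(v)$. For a positive operator $M$, write $\|f\|_M^2=\langle f,Mf\rangle$. Thus $\|\cdot\|_T$ is the prediction norm. For a time interval $A$ and $\lambda>0$, define
$$\widehat T_A=\frac1{|A|}\sum_{j\in A}x_j\otimes x_j,\qquad \widehat\beta_A=(\widehat T_A+\lambda)^{-1}\frac1{|A|}\sum_{j\in A}y_jx_j,\qquad T_\lambda=T+\lambda .$$

### 1.3 Notation and organization

The jumps are $\delta_k=\beta^*_{\eta_k+1}-\beta^*_{\eta_k}$. Their sizes are $\kappa_k=\|\delta_k\|_T$, and $\kappa=\min_k\kappa_k$. We are given $r$ and a lower bound $\Delta$ on the spacings $\eta_{k+1}-\eta_k$.

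The constants $c,C$ depend only on the constants in the assumptions, and $C_L$ may also depend on a tuning constant $L$. Limits are taken along arbitrary sequences of models satisfying the assumptions, so the conclusions are uniform over the class. When an interval is divided, lengths are rounded down and leftover points are discarded.

Section 2 defines the estimators, Section 3 gives their theory and the lower bounds, and Section 4 treats inference. The proofs are in the appendices.

## 2 Change point estimation

We begin with a two-sample problem. Compute the same statistic on corresponding short blocks of two distant samples, and take differences. If the samples are independent and have equal slopes, the resulting sequence is symmetric in law. Every bounded odd function of it then has mean zero. We use the following odd substitute for a sum.

**Definition 1 (Clipping tree).** Fix an integer $q\ge3$. A tree of height $0$ is an interval of $m_0=q$ time points. A tree of height $l+1$ consists of two trees of height $l$ separated by $g_l=q\lceil2^{l/2}\rceil$ unused points. The spans satisfy $m_{l+1}=2m_l+g_l$, so $q2^l\le m_l\le5q2^l$. A tree of height $H$ has $2^H$ leaves, and its subtrees of height $l$ are its *nodes of level $l$*.

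Attach to each leaf $i$ an element $v_i$ of a Hilbert space. For a node $\nu$ of level $l$, define recursively
$$S_\nu(v)=\begin{cases}v_i,&\nu\text{ is leaf }i,\\ Y_{\nu'}(v)+Y_{\nu''}(v),&\nu\text{ has children }\nu',\nu'',\end{cases}$$
$$Y_\nu(v)=S_\nu(v)\min\Big\{1,\frac{\theta_l}{\|S_\nu(v)\|}\Big\},\qquad \theta_l=2^{l/2}(l+\log q)^{3/4}.$$

A large jump would itself be clipped at the higher levels. Algorithm 1 avoids this by subtracting the current estimate before each new level is used. Throughout, $L$ is a fixed large integer.

**Algorithm 1: JUMP$(I,I')$.** The input is two disjoint intervals of length $\ell$.

1. Set $q=\lceil\ell^{1/(2r+1)}\rceil$, $\lambda=Lq^{-2r}$ and $J=\lceil\log^2\ell\rceil$.
2. Divide the first quarter of $I$ into $2J$ equal intervals. Call the odd-numbered ones $P_1,\dots,P_J$, and set
$$M=\Big\{\frac1J\sum_{s=1}^J(\widehat T_{P_s}+\lambda)^{-1}\Big\}^{-1}.$$
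3. Let $H$ be maximal with $m_H\le\ell/4$. Place a tree of height $H$ in the third quarter of each of $I$ and $I'$. Call the leaves $A_i$ and $A_i'$.
4. Set $U_i=\widehat\beta_{A_i'}-\widehat\beta_{A_i}$. Let $\pi_i$ be the largest $t\in(0,1]$ such that $t^2M\preceq\widehat T_{A_i}+\lambda$ and $t^2M\preceq\widehat T_{A_i'}+\lambda$.
5. Set $\delta^{(0)}=0$. For $l=0,\dots,H$, clipping in the norm $\|\cdot\|_M$, set
$$\delta^{(l+1)}=\delta^{(l)}+\frac1{\sum_i\pi_i}\sum_{\nu\text{ of level }l}Y_\nu\big((\pi_i(U_i-\delta^{(l)}))_i\big).$$
6. Return $\widehat\delta=\delta^{(H+1)}$ and $\widehat\kappa=\|\widehat\delta\|_M$.

All computations reduce to linear algebra on the span of the observed $x_j$.

### Step 1: preliminary estimator

Put $D=\lfloor\Delta/25\rfloor$ and $N=\lceil\log(en/\Delta)\rceil$. Divide time into cells $G_i=((i-1)D,iD]$, and each cell into five equal parts. In each of the first, third and fifth parts, place $N$ intervals of length $\ell=\lfloor D/(10N)\rfloor$, separated by gaps of length $\ell$.

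To examine an interior cell $G_i$, pair corresponding intervals of $G_{i-1}$ and $G_{i+1}$. A pair votes for a change if JUMP returns $\widehat\kappa>\tau$, where $\tau$ is a threshold. Flag $G_i$ if a strict majority votes for a change in at least two of the three parts. The preliminary estimators $\widehat\eta_1<\dots<\widehat\eta_{\widehat{\mathcal K}}$ are the rounded midpoints of the maximal runs of flagged cells.

### Step 2: refined estimator

**Algorithm 2: LOCATE$(t)$.** The input is an anchor time $t$.

1. Set $W=(t-3D,t+3D]$, $W^{\rm ref}=W-7D$ and $W^{\rm cal}=W-14D$. The last interval is used only in Section 4.
2. Compute $(\widehat\delta,\widehat\kappa)$ by JUMP with $I=(t-19D,t-18D]$ and $I'=(t+4D,t+5D]$. From now on use trees with $q=L$ and the least height $H\ge0$ satisfying $2^H\widehat\kappa^2\ge\log L$.
3. Set $z_j=y_j\operatorname{sgn}\langle x_j,\widehat\delta\rangle$. From each $z_j$ in $W$, subtract the value at the corresponding position of $W^{\rm ref}$.
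4. Divide $W$ into blocks of length $m_H$, each carrying one tree. The leaf values are the leaf averages of these differences. If $Y^{(i)}$ is the root value in block $i$, set
$$\xi_i=\min\Big\{1,\frac{|Y^{(i)}|}{2^{H/2}\log^{1/4}L}\Big\}-\frac12+\zeta_i ,$$
where the $\zeta_i$ are fresh independent uniform variables on $[-1,1]$.
5. Return the right endpoint of the block $i$ that minimizes $\xi_1+\dots+\xi_i$.

If any line is undefined, return $t$.

We apply this algorithm twice. First put $\check\eta_k=\mathrm{LOCATE}(\widehat\eta_k)$. Next, shift the grid $D\mathbb Z$ by an independent uniform element of $\{1,\dots,D\}$, and let $t_k$ be the grid point with $\check\eta_k\in(t_k,t_k+D]$. The refined estimator is
$$\widetilde\eta_k=\mathrm{LOCATE}(t_k).$$
The second pass makes the anchor asymptotically independent of the data, which is needed for inference.

## 3 Theoretical properties

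Let $b(m)$ be the absolute regularity coefficient of $(X_j,\varepsilon_j)_{j\in\mathbb Z}$. It is the total variation distance between the joint law of the sequences indexed by $j\le0$ and by $j\ge m$, and the product of their laws.

**Assumption 1.**

(i) The sequence $(X_j,\varepsilon_j)$ is strictly stationary, $\mathbb E\|X_1\|_{\mathcal L^2}^2<\infty$ and $\mathbb E\varepsilon_1^2\le\sigma^2$.

(ii) For some $\varrho\in(0,1]$ and all $f\in\mathcal H$, $\mathbb E|\langle x_1,f\rangle|\ge\varrho\|f\|_T$.

(iii) We have $b(m)\le\bar b(m)$. Here either $\bar b(m)=Bm^{-a}$ with $a>0$ (the polynomial case), or $\bar b(m)=B\log^{-a}(em)$ with $a\ge3$ (the logarithmic case).

By Hölder's inequality, (ii) follows from the sixth-moment condition of Kumar et al. (2024). Absolute regularity is a stronger notion than their strong mixing, so the two dependence classes are not nested.

**Assumption 2.** We have $\|\beta_j^*\|\le R$ for all $j$, and $s_l\le C_sl^{-2r}$ with $r>1/2$.

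**Assumption 3.**
$$\frac n\Delta\,\bar b(\Delta)\to0\qquad\text{and}\qquad\kappa^2\Big\{\frac{\Delta}{\log(en/\Delta)}\Big\}^{2r/(2r+1)}\to\infty .$$

When $\Delta\asymp n$, Assumption 3 reduces to $\kappa^2\gg n^{-2r/(2r+1)}$, whatever the mixing rate. The refinement theory of Kumar et al. (2024) requires $\kappa^2\gg\Delta^{-r/(2r+1)}$, up to logarithms.

Theorems 1, 2, 3 and 5 hold for every fixed $L\ge L_0$, where $L_0$ depends only on the constants in Assumptions 1 and 2.

### 3.1 Estimation of the jump

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and that the slope is $\beta$ on $I$ and $\beta+\delta$ on $I'$. Put $\rho_\ell=\ell^{-r/(2r+1)}$. As $\ell\to\infty$, Algorithm 1 satisfies*
$$\|\widehat\delta-\delta\|_T=O_{\mathbb P}(\rho_\ell),\qquad \frac\varrho4\|\delta\|_T-O_{\mathbb P}(\rho_\ell)\le\widehat\kappa\le2\|\delta\|_T+O_{\mathbb P}(\rho_\ell).$$

When $s_l\asymp l^{-2r}$, this rate is optimal even for independent Gaussian data with $\beta=0$ known, by the lower bound of Cai and Yuan (2012). Dependence therefore costs only a constant factor.

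### 3.2 Consistency of the preliminary estimator

**Theorem 2.** *Suppose that Assumptions 1–3 hold and $(\Delta/N)^{-r/(2r+1)}\ll\tau\ll\kappa$. Then*
$$\mathbb P\Big(\widehat{\mathcal K}=\mathcal K,\ \max_k|\widehat\eta_k-\eta_k|\le2D\Big)\to1 .$$

### 3.3 Localization rate of the refined estimators

**Theorem 3.** *Under the conditions of Theorem 2, for every sequence $k=k_n\in\{1,\dots,\mathcal K\}$,*
$$\kappa_k^2\,|\widetilde\eta_k-\eta_k|=O_{\mathbb P}(1).$$

This rate is also optimal. With independent standard Gaussian errors, moving a change by $t$ points gives Kullback–Leibler divergence $t\kappa_k^2/2$; see Lemma 1 of Kumar et al. (2024).

### 3.4 Lower bounds

In this subsection take $\sigma\ge2$, $B\ge1$ and $\varrho\le1/2$. Fix a centred Gaussian law $P_X$ for the covariate that satisfies Assumption 2 with $s_l\asymp l^{-2r}$.

**Theorem 4.** *Fix $p\ge2$. In the polynomial case, put*
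$$\gamma=\frac a{1+a}\Big(1-\frac1p\Big)$$
*and suppose that $\gamma<1/2$. Consider the models satisfying Assumptions 1 and 2 with $X_j\sim P_X$, $\mathbb E(\varepsilon_j\mid X_j)=0$ and $\mathbb E|\varepsilon_j|^p\le C_p$. For a suitable $C_p$ there is $c>0$ such that the following hold for large $n$.*

*A. (Slopes.) For every estimator $\widehat\beta$, there is a model without changes in which $\mathbb P(\|\widehat\beta-\beta^*\|_T^2\ge c\psi_n)\ge c$. Here $\psi_n=n^{-2r\gamma/(r+\gamma)}$ in the polynomial case, and $\psi_n=(\log n)^{-2a(1-1/p)}$ in the logarithmic case.*

*B. (Least squares.) Let $t_n\to\infty$ with $t_n\le n/2$. There is a model with one change, at $\eta=\lfloor n/2\rfloor$, in which the minimizer of*
$$\mathcal Q(t)=\sum_{j\le t}(y_j-\langle x_j,\beta_1^*\rangle)^2+\sum_{j>t}(y_j-\langle x_j,\beta_n^*\rangle)^2$$
*misses $\eta$ by at least $ct_n$ with probability at least $c$. The change has size $\kappa\asymp t_n^{-\gamma}$ in the polynomial case, and $\kappa\asymp(\log t_n)^{-a(1-1/p)}$ in the logarithmic case.*

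In part A, $\psi_n$ exceeds $n^{-2r/(2r+1)}$ by a power of $n$. The condition $\gamma<1/2$ holds for every $a$ when $p=2$, and for every $p$ when $a\le1$.

In the polynomial case, part B gives an error of order $\kappa^{-1/\gamma}\gg\kappa^{-2}$. In the logarithmic case with $t_n=n/2$, least squares with known slopes can miss by a fixed fraction of the sample. In that same model, $\widetilde\eta_1$ has only polylogarithmic error.

The next lemma shows that neither condition on the dependence can be dropped.

**Lemma 1.**

*A. There is a stationary sequence satisfying Assumptions 1(i), 1(ii) and 2, with $b(m)\le B\log^{-1/2}(em)$, that has the following property. Consider one change, with known slopes, $\kappa\to0$ and $n\kappa^2\to\infty$. For every $C>0$,*
$$\liminf_n\ \inf_{\widehat\eta}\ \max_{n/3\le\eta\le2n/3}\mathbb P(|\widehat\eta-\eta|>C\kappa^{-2})\ge1/2 .$$

*B. If $\Delta\le n/5$ and $(n/\Delta)\bar b(\Delta)$ is bounded away from zero, no estimator of $\mathcal K$ is uniformly consistent under Assumptions 1 and 2. This holds even when all changes have a fixed positive size.*

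## 4 Confidence interval for the change points

Bootstrap intervals for change points usually rely on a fitted model (Antoch, Hušková and Veraverbeke, 1995; Cho and Kirch, 2022). By Theorem 4A, the error of a fitted slope can here be much larger than the change. We instead plant the estimated jump in an unchanged stretch of the data and observe how well it is recovered. Averaging over positions is in the spirit of subsampling (Politis and Romano, 1994).

Retain $\widehat\delta$, $H$ and the intervals from $\mathrm{LOCATE}(t_k)$, and fix $\alpha\in(0,1)$.

**Step I.** For $s=1,\dots,D$, put $\eta^{(s)}=t_k-14D+s$ and replace the responses in $W^{\rm cal}$ by
$$y_j+\mathbf 1\{j>\eta^{(s)}\}\langle x_j,\widehat\delta\rangle .$$
Run lines 3–5 of Algorithm 2 with $W^{\rm cal}$ in place of $W$. Let $E_s$ be the distance from the output to $\eta^{(s)}$.

**Step II.** Put $\widehat F(z)=D^{-1}\sum_s\mathbf 1\{E_s\le z\}$ and $\widehat Q_k=\min\{z:\widehat F(z)\ge1-\alpha\}$. Report the interval $[\widetilde\eta_k-\widehat Q_k,\ \widetilde\eta_k+\widehat Q_k]$.

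**Theorem 5.** *Under the conditions of Theorem 3, $\widehat Q_k=O_{\mathbb P}(\kappa_k^{-2})$ and*
$$\limsup_n\mathbb P(|\widetilde\eta_k-\eta_k|<\widehat Q_k)\le1-\alpha\le\liminf_n\mathbb P(|\widetilde\eta_k-\eta_k|\le\widehat Q_k).$$

Coverage is thus asymptotically exact up to the mass at the two endpoints. The sequence $\kappa_k$ may vanish, converge to a positive limit, or have no limit.

## 5 Discussion

Stationarity across the change is essential. If the law of the noise process could change with the slope, one sample could consist of independent data with slope zero. The lower bound of Theorem 4A would then apply to the jump.

Three questions remain open. First, the critical logarithmic mixing exponent for localization lies between $1/2$ and $3$, and we have not determined it. Second, our proofs use absolute regularity. They do not cover general strongly mixing sequences, or non-mixing long-memory processes such as fractional Gaussian noise. Third, Assumption 3 places the change above the scale at which it can be estimated, and we make no claim about detecting smaller changes.

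The procedures were designed to establish attainable rates. Their constants have not been optimized, and we report no numerical study.

## A Proof of Theorem 1

In both cases of Assumption 1(iii), $\bar b(m)\le C\log^{-3}(em)$. We use the following standard facts throughout the appendices.

**(M1)** The joint law of $s$ stretches of data separated by distances at least $g$ is within $(s-1)b(g)$ of the product law in total variation. We call passing to the product law *decoupling*.

**(M2)** Such stretches can be coupled with mutually independent copies so that each differs from its copy with probability at most $b(g)$ (Berbee, 1979).

**(M3)** Two independent stretches, read in parallel, have mixing coefficients at most $2b(m)$.

**(M4)** Consider real variables bounded by $A$ that are functions of successive disjoint intervals, in one stretch or in a parallel pair. The average of $s$ consecutive ones has variance at most $CA^2\log^{-3}(es)$. This follows by summing the covariance bounds from (M1).

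*Proof of Theorem 1.* **Step 1: decomposition.** Decouple the first quarter of $I$ and the two trees, at a cost of $o(1)$. By Lemma 4 below, we may condition on an operator $M$ satisfying
$$(\varrho^2/16)\,T_\lambda\preceq M\preceq4T_\lambda. \tag{2}$$

On both intervals put $y_j^0=\langle x_j,\beta\rangle+\varepsilon_j$, so that $\mathbb E(y_j^0)^2\le C$. Let $\widehat\beta_A^0$ be the ridge estimator for these responses. By linearity,
$$\pi_iU_i=V_i+\pi_i\delta+h_i,\qquad V_i=\pi_i(\widehat\beta^0_{A_i'}-\widehat\beta^0_{A_i}),\qquad h_i=-\pi_i\lambda(\widehat T_{A_i'}+\lambda)^{-1}\delta .$$

The normal equations and the Cauchy–Schwarz inequality give
$$\|\widehat\beta_A^0\|^2_{\widehat T_A+\lambda}\le|A|^{-1}\sum_{j\in A}(y_j^0)^2 .$$
The definition of $\pi_i$ therefore implies
$$\mathbb E\|V_i\|_M^2\le C,\qquad \|h_i\|_M\le\sqrt\lambda\,\|\delta\|\le\rho:=2R\sqrt\lambda .$$
Also $\rho\asymp2^{-H/2}\asymp\rho_\ell$ and $H\asymp\log q$.

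Exchanging the two copies of $(x_j,y_j^0)$ leaves $\pi_i$ unchanged and reverses the sign of $V_i$. Hence Lemma 2 applies to $V$.

**Step 2: stochastic bounds.** By Lemma 4 and (2), $\mathbb P(\pi_i\ge\varrho/8)\ge1/2$. By (M4), the average $\bar\pi=2^{-H}\sum_i\pi_i$ is at least $\varrho/20$ with probability tending to one.

Let $F$ be the fraction of leaves that belong to some node with $\|S_\nu(V)\|_M>\theta_l/2$, where $l$ is the level of that node. Put
$$Z_l=2^{-H}\Big\|\sum_{\nu\text{ of level }l}Y_\nu(V)\Big\|_M,\qquad \Xi=\max_{l\le H}2^{l/2}(Z_l+\rho).$$
Lemma 2 gives $F=o_{\mathbb P}(1)$. With Minkowski's inequality it also gives $\mathbb EZ_l^2\le C2^{-l}$, so $\Xi=O_{\mathbb P}(\log^{1/2}q)$.

**Step 3: contraction.** Put $e_l=\|\delta^{(l)}-\delta\|_M$, so that $e_0=O(1)$. Suppose that
$$2^{l/2}(e_l+\rho)\le\tfrac12\log^{3/4}q. \tag{3}$$
At iteration $l$ the leaf values are $V_i+w_i$, where $w_i=\pi_i(\delta-\delta^{(l)})+h_i$ and $\|w_i\|_M\le e_l+\rho$. By (3), every node of level $l'\le l$ satisfies $\sum_{i\in\nu}\|w_i\|_M\le\theta_{l'}/2$. Thus the leaves of all saturated nodes of these levels are counted by $F$.

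Lemma 3 is deterministic, so it applies although $w$ depends on $V$. It yields
$$e_{l+1}\le\frac{Z_l+\rho+2F(e_l+\rho)}{\bar\pi}\le\frac{e_l}2+C(Z_l+\rho). \tag{4}$$
The second inequality holds on the event $\{\bar\pi\ge\varrho/20,\ 4F\le\bar\pi\}$, whose probability tends to one.

As long as (4) has held at the earlier iterations, we have $2^{l/2}e_l\le e_0+C\Xi$. Since $\Xi=o_{\mathbb P}(\log^{3/4}q)$, induction shows that (3) and (4) hold for all $l\le H$ with probability tending to one. On that event,
$$e_{H+1}\le2^{-H}e_0+C\sum_{l=0}^H2^{l-H}(Z_l+\rho).$$
The right side has expectation $O(2^{-H/2})$, so $\|\widehat\delta-\delta\|_M=O_{\mathbb P}(\rho_\ell)$. Both conclusions follow from (2) and $\sqrt\lambda\|\delta\|\le\rho$. ∎

### A.1 Technical results for the proof of Theorem 1

**Lemma 2.** *Place the same tree on two independent copies of the stationary process. Let $V_i$ be a Hilbert-valued function of the two copies of leaf $i$ that changes sign when the copies are exchanged. Suppose that $\mathbb E\|V_i\|^2\le v$. Then every node of level $l$ satisfies*
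$$\mathbb E\|Y_\nu(V)\|^2\le\mathbb E\|S_\nu(V)\|^2\le C(1+v)2^l .$$
*A given leaf belongs to a node with $\|S_\nu(V)\|>\theta_l/2$, for some level $l$, with probability at most $C(1+v)\log^{-1/2}q$.*

*Proof.* The vectors $V$ and $-V$ have the same law, and $Y_\nu$ is bounded and odd. Thus $\mathbb EY_\nu(V)=0$. Two siblings of level $l$ have values of norm at most $\theta_l$ and are separated by $g_l$ points. By (M1) and (M3),
$$|\mathbb E\langle Y_{\nu'},Y_{\nu''}\rangle|\le4\theta_l^2\,b(g_l)\le C2^l(l+\log q)^{-3/2}.$$
Put $u_l=2^{-l}\max_\nu\mathbb E\|S_\nu\|^2$, with the maximum over level $l$. Clipping does not increase norms, so
$$u_{l+1}\le u_l+C(l+\log q)^{-3/2}.$$
The increments are summable, which proves the first claim.

Markov's inequality now gives $\mathbb P(\|S_\nu\|>\theta_l/2)\le C(1+v)(l+\log q)^{-3/2}$. Summing over the nodes that contain the leaf proves the second claim. ∎

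**Lemma 3.** *Let $v,w$ be arbitrary leaf values, and put $|w|_\nu=\sum_{i\in\nu}\|w_i\|$. Call a node of level $l$ saturated if $\|S_\nu(v)\|+|w|_\nu>\theta_l$. Let $\mathcal S_\nu$ be the set of leaves of saturated nodes contained in $\nu$, including $\nu$ itself. Then*
$$\|Y_\nu(v+w)-Y_\nu(v)\|\le|w|_\nu,\qquad \Big\|Y_\nu(v+w)-Y_\nu(v)-\sum_{i\in\nu}w_i\Big\|\le2\sum_{i\in\mathcal S_\nu}\|w_i\|.$$

*Proof.* Clipping is projection onto a ball, so it is 1-Lipschitz. Induction gives the first bound for both $S_\nu$ and $Y_\nu$.

If $\nu$ is saturated, the second bound follows from the first. Otherwise neither $S_\nu(v)$ nor $S_\nu(v+w)$ is clipped. The left side is then zero for a leaf. For any other node, add the bounds for its two children. ∎

**Lemma 4.** *Let $L\ge L_0$ and let $\ell$ be large. Each leaf $A$ in Algorithm 1 satisfies $\widehat T_A+\lambda\succeq(\varrho^2/16)T_\lambda$ with probability at least $3/4$. Moreover, (2) holds with probability tending to one.*

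*Proof.* **Step 1: lower bounds.** Assumption 2 gives
$$\mathcal N:=\operatorname{tr}(TT_\lambda^{-1})\le C\lambda^{-1/(2r)}=CL^{-1/(2r)}q .$$
Let $A$ be any interval, put $\varphi(t)=\min(|t|,1/\varrho)$, and define
$$Z=\sup_{\|f\|_{T_\lambda}=1}\Big|\frac1{|A|}\sum_{j\in A}\varphi(\langle x_j,f\rangle)-\mathbb E\varphi(\langle x_1,f\rangle)\Big|.$$
For $1\le g\le|A|$, split $A$ into residue classes modulo $g$ and apply (M2) to each. For an independent sample of size $s$, symmetrization and contraction bound the expected supremum by $4\sqrt{\mathcal N/s}$. Hence
$$\mathbb EZ\le b(g)/\varrho+4\sqrt{2g\mathcal N/|A|}.$$

Suppose that $Z\le\varrho/4$ and $\|f\|_{T_\lambda}=1$. If $\|f\|_T^2<1/2$, then $\lambda\|f\|^2>1/2$. Otherwise, the inequality $\varphi(t)\ge|t|-\varrho t^2/4$ gives
$$\mathbb E\varphi(\langle x_1,f\rangle)\ge\tfrac34\varrho\|f\|_T\ge\varrho/2,$$
and so $\|f\|_{\widehat T_A}\ge\varrho/4$. Therefore
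$$\mathbb P\big(\widehat T_A+\lambda\not\succeq(\varrho^2/16)T_\lambda\big)\le C\big\{b(g)+\sqrt{g\mathcal N/|A|}\big\}. \tag{5}$$

For a leaf, $|A|=q$. Choosing first a large constant $g$ and then $L_0$ makes (5) at most $1/4$. For $A=P_s$, the choice $g=\lceil q^r\rceil$ makes (5) of order $\log^{-3}\ell$. A union bound over $s\le J$ gives the lower bound in (2).

**Step 2: upper bound.** Decouple the $P_s$, at a cost of $O(J\log^{-3}\ell)=o(1)$. Put
$$\Gamma_s=T_\lambda^{-1/2}(\widehat T_{P_s}+\lambda)T_\lambda^{-1/2},\qquad \Omega_s=(\Gamma_s+1)^{-1}-\tfrac12=\tfrac12(1-\Gamma_s)(\Gamma_s+1)^{-1}.$$
Since $\mathbb E\Gamma_s=1$, operator convexity of the inverse gives $\mathbb E\Omega_s\succeq0$. In Schatten norms, $\|\Omega_s\|_\infty\le1$ and $\mathbb E\|\Omega_s\|_1\le\mathcal N$. For $p=\log\ell$, it follows that $\mathbb E\|\Omega_s\|_p^2\le\mathcal N^{2/p}\le C$.

For $p\ge2$, the inequality of Ball, Carlen and Lieb (1994) implies
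$$\tfrac12\big(\|P+Q\|_p^2+\|P-Q\|_p^2\big)\le\|P\|_p^2+(p-1)\|Q\|_p^2 .$$
Symmetrizing and applying it successively gives
$$\mathbb E\Big\|J^{-1}\sum_s(\Omega_s-\mathbb E\Omega_s)\Big\|_p^2\le Cp/J\to0 .$$
With probability tending to one, therefore,
$$T_\lambda^{1/2}M^{-1}T_\lambda^{1/2}=J^{-1}\sum_s\Gamma_s^{-1}\succeq J^{-1}\sum_s(\Gamma_s+1)^{-1}\succeq\tfrac14 .$$
This is the upper bound in (2). ∎

## B Proof of Theorem 2

Call $G_i$ *active* if it contains a change point, and *null* if the slope is constant on $G_{i-1}\cup G_i\cup G_{i+1}$. Fix a cell of either kind, and decouple its two neighbours at a cost of $b(D)$.

Assumption 3 implies $\Delta\to\infty$ and $N=O(\log\Delta)$, so eventually $\ell\ge\sqrt\Delta$. By Theorem 1 and the choice of $\tau$, each pair votes incorrectly with probability at most $p_n$, where $p_n\to0$ uniformly over the pairs.

Apply (M2) and (M3) to the $N$ pairs in one part. Its majority can be wrong only if at least $N/4$ independent copies vote incorrectly, or at least $N/4$ pairs differ from their copies. This has probability at most
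$$p_n'=2^Np_n^{N/4}+8b(\ell).$$
The decision for the cell is wrong only if two of its three parts are wrong. By (M1), the probability of this is at most
$$b(D)+3\{(p_n')^2+2b(\lfloor D/5\rfloor)\}\le o(e^{-N})+C\bar b(\Delta).$$
Here we used $\bar b(\sqrt\Delta)^2\le C\bar b(\Delta)$, which holds in both cases of Assumption 1(iii).

There are $O(n/\Delta)$ cells. Hence, with probability tending to one, all active cells are flagged and no null cell is flagged. Each run then consists of one active cell and possibly one or both of its neighbours. Runs belonging to different changes are separated, because $\Delta\ge25D$. This proves the theorem. On the same event, each $\widehat\eta_k$ takes one of at most four deterministic values. ∎

## C Proof of Theorem 3

**Step 1: a deterministic anchor.** Fix $t$ with $|t-\eta_k|\le2D$. The intervals $I,W^{\rm cal},W^{\rm ref}$ lie in the segment before $\eta_k$, and $I'$ lies in the segment after it. The window $W$ contains only the change $\eta_k$.

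Decouple these five intervals, at a cost of $4b(D)\to0$. Since $\rho_D=o(\kappa_k)$, Theorem 1 provides a deterministic sequence $\epsilon_n\to0$ such that, with probability tending to one,
$$\|\widehat\delta-\delta_k\|_T\le\epsilon_n\kappa_k,\qquad \varrho\kappa_k/5\le\widehat\kappa\le3\kappa_k. \tag{6}$$
We have $\kappa_k\le C$. For $L\ge L_0$, (6) therefore implies
$$c\log L\le2^H\kappa_k^2\le C\log L,\qquad m_H\le C_L\kappa_k^{-2}=o(D). \tag{7}$$
Lemma 5 below gives $|\mathrm{LOCATE}(t)-\eta_k|=O_{\mathbb P}(\kappa_k^{-2})$, uniformly in $t$.

**Step 2: the random anchors.** A union bound over the four possible values of $\widehat\eta_k$ gives
$$|\check\eta_k-\eta_k|=O_{\mathbb P}(\kappa_k^{-2})=o_{\mathbb P}(D).$$
Let $t^*$ be the point of the shifted grid with $\eta_k\in(t^*,t^*+D]$. Then
$$\mathbb P(t_k\ne t^*)\le\mathbb E\min\{1,|\check\eta_k-\eta_k|/D\}\to0. \tag{8}$$
The anchor $t^*$ is independent of the data, so Step 1 applies to it. ∎

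### C.1 Technical result for the proof of Theorem 3

Put $y_j^0=\langle x_j,\beta^*_{\eta_k}\rangle+\varepsilon_j$.

**Lemma 5.** *In the decoupled model, fix $(\widehat\delta,\widehat\kappa)$ satisfying (6). Suppose that the responses in the window are $y_j^0+\mathbf 1\{j>\eta\}\langle x_j,g\rangle$, where $g\in\{\delta_k,\widehat\delta\}$ and $\eta$ is at least $D$ from both ends. For $L\ge L_0$, large $n$ and every $u\ge2$, the selected block is more than $u$ blocks from the one containing $\eta$ with probability at most $C\log^{-2}u$.*

*Proof.* **Step 1: blocks before the change.** Let $V_i$ be the leaf values computed from $y^0$. They satisfy the conditions of Lemma 2 with $v\le C$. Thus the root value satisfies $\mathbb E|Y(V)|\le C2^{H/2}$. For a block before the change and $L\ge L_0$,
$$\mathbb E\xi_i\le C\log^{-1/4}L-\tfrac12\le-\tfrac14 .$$

**Step 2: blocks after the change.** The leaf values are now $V_i+w_i$, where $w_i$ is the leaf average of $\langle x_j,g\rangle\operatorname{sgn}\langle x_j,\widehat\delta\rangle$. By (6) and Assumption 1(ii),
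$$\mu:=\mathbb Ew_i\ge\varrho\|\widehat\delta\|_T-\|g-\widehat\delta\|_T\ge\varrho\kappa_k/2,\qquad \mathbb Ew_i^2\le4\kappa_k^2 .$$
Truncating the summands at $\kappa_k\log^{3/4}L$ and using (M4) gives
$$\mathbb E|w_i-\mu|\le C\kappa_k\log^{-3/4}L .$$

For a node of level $l$, Markov's inequality gives
$$\mathbb P(|w|_\nu>\theta_l/2)\le4\kappa_k2^{l/2}\log^{-3/4}L .$$
By (7), these bounds sum over $l\le H$ to at most $C\log^{-1/4}L$. Together with Lemma 2, this shows that a given leaf belongs to a saturated node with probability at most $C\log^{-1/4}L$. Lemma 3 and the Cauchy–Schwarz inequality now give
$$\mathbb E|Y(V+w)-2^H\mu|\le C2^{H/2}+C2^H\kappa_k\log^{-1/8}L\le C2^H\mu\log^{-1/8}L .$$
Moreover, $2^H\mu\ge c2^{H/2}\log^{1/2}L$. For $L\ge L_0$, the minimum in the definition of $\xi_i$ thus equals one with probability at least $3/4$. Hence $\mathbb E\xi_i\ge1/4$.

**Step 3: the minimizer.** Let $i_0$ be the block containing $\eta$, and put $R_s=\xi_{i_0+1}+\dots+\xi_{i_0+s}$. Along $s_j=\lceil1.01^j\rceil$, (M4) and Chebyshev's inequality give
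$$\mathbb P(R_{s_j}<s_j/8)\le Cj^{-3}.$$
Since $|\xi_i|\le3/2$, the inequality $R_{s_j}\ge s_j/8$ implies $R_s>0$ for $s_j\le s<s_{j+1}$. Summing over $j$ shows that $R_s>0$ for all available $s\ge u$, except with probability $C\log^{-2}u$.

The same argument applies to $-(\xi_{i_0-1}+\dots+\xi_{i_0-s})$. When both conclusions hold, the minimizer lies within $u$ blocks of $i_0$. ∎

## D Proof of Theorem 5

By (8), we may use the anchor $t^*$. Given $t^*$, decouple as in Appendix C. By stationarity, $(\widehat\delta,\widehat\kappa)$ is then independent of $\eta_k-t^*$, which is uniform on $\{1,\dots,D\}$. Condition on $(\widehat\delta,\widehat\kappa)$ satisfying (6). All bounds below are uniform in this conditioning.

**Step 1: planting the true jump.** Define $E_s^0$ as $E_s$, but plant $\delta_k$ in place of $\widehat\delta$, using the same variables $\zeta_i$. The data $(x_j,y_j^0)$ on $W$ and on $W^{\rm cal}$ have the same law, and both are independent of the reference data. Therefore
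$$F_n(z):=\mathbb P(|\widetilde\eta_k-\eta_k|\le z)=\frac1D\sum_{s=1}^D\mathbb P(E_s^0\le z).$$

**Step 2: planting the estimated jump.** Fix $u\ge2$. Define $E_{s,u}$ and $E_{s,u}^0$ by restricting the minimization to blocks within $u$ of the planted change. By Lemma 5, each differs from its unrestricted version with probability at most $C\log^{-2}u$.

By the Lipschitz bound in Lemma 3, the expected absolute difference between the two versions of any $\xi_i$ is at most
$$2^{H/2}\|\widehat\delta-\delta_k\|_T\le C_L\epsilon_n .$$
Hence the sum of these absolute differences over the $2u+1$ blocks is at most $\sqrt{\epsilon_n}$, with probability tending to one.

Because of the variables $\zeta_i$, the difference of any two distinct partial sums has density at most $1/2$. So the $2u+1$ candidate sums differ pairwise by more than $\sqrt{\epsilon_n}$, with probability tending to one. Consequently,
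$$\max_s\mathbb P(E_{s,u}\ne E^0_{s,u})\to0 .$$

**Step 3: averaging over positions.** Apart from independent randomization, $E^0_{s,u}$ depends only on the parallel data within $(u+1)m_H=o(D)$ of the planted position. By (M1) and (M3), the variance of $D^{-1}\sum_s\mathbf 1\{E^0_{s,u}\le z\}$ tends to zero, uniformly in $z$. Letting $n\to\infty$ and then $u\to\infty$ gives
$$\sup_z\mathbb E|\widehat F(z)-F_n(z)|\to0. \tag{9}$$

**Step 4: quantiles.** Fix $0<\epsilon<\min(\alpha,1-\alpha)$. Let $z^\pm$ be the least integers with $F_n(z^\pm)\ge1-\alpha\pm\epsilon$. Applying (9) at $z^--1$ and $z^+$ shows that $z^-\le\widehat Q_k\le z^+$ with probability tending to one. Thus
$$\mathbb P(|\widetilde\eta_k-\eta_k|\le\widehat Q_k)\ge F_n(z^-)-o(1)\ge1-\alpha-\epsilon-o(1),$$
$$\mathbb P(|\widetilde\eta_k-\eta_k|<\widehat Q_k)\le F_n(z^+-1)+o(1)\le1-\alpha+\epsilon+o(1).$$
Lemma 5 and (7) give $z^+=O(\kappa_k^{-2})$, which proves the bound on $\widehat Q_k$. Removing the conditioning and letting $\epsilon\to0$ proves the coverage statement. ∎

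## E Lower bounds

We use one construction three times. Mark each integer independently with probability $\pi$, and attach independent identically distributed labels to the integers. The observation at time $j$ is a fixed function of fresh independent variables and of the label of the latest mark in $(j-m,j]$, if there is one.

Such a sequence is stationary, and $b(i)=0$ for $i\ge m$. Resample all marks and labels at times $\le0$. This changes the observations at positive times with probability at most $2\pi m$, so $b(i)\le2\pi m$ for all $i\ge1$. Thus Assumption 1(iii) holds whenever
$$2\pi m\le\bar b(m). \tag{10}$$

### E.1 Proof of Theorem 4

Put $\epsilon=\bar b(m)/(2B)\le1/2$, $\pi=\epsilon/m$ and $\Lambda=\epsilon^{-1/p}$. Then (10) holds. Below, $e$ and $e_j$ are independent standard Gaussian variables.

**Part A.** Let $\|f\|_T=1$. A label is a pair $(X,\Lambda(\langle x,f\rangle+e))$ with $X\sim P_X$. If $(j-m,j]$ contains a mark, let $(X_j,y_j)$ equal the label of the latest one. Otherwise draw a fresh pair $(X,e)$.

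The first alternative has probability $\epsilon'=1-(1-\pi)^m\in[\epsilon/2,\epsilon]$. Hence $X_j\sim P_X$, and
$$\mathbb E(y_j\mid X_j)=\langle x_j,\beta\rangle\qquad\text{with }\beta=\epsilon'\Lambda f .$$
The errors $\varepsilon_j=y_j-\langle x_j,\beta\rangle$ satisfy $\mathbb E\varepsilon_j^2\le3$ and $\mathbb E|\varepsilon_j|^p\le C_p$.

Let $d=\lceil\pi(n+m)\rceil$. For $u\in\{-1,1\}^d$, take
$$f_u=d^{-1/2}\sum_{l\le d}u_ls_l^{-1/2}\phi_l,\qquad\text{so that}\qquad\|\beta_u\|\le C\epsilon^{1-1/p}d^r .$$
The sample depends on $u$ only through the labels at marks in $(1-m,n]$. Changing one coordinate of $u$ therefore gives Kullback–Leibler divergence at most $2\pi(n+m)/d\le2$.

By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $u$ has expected Hamming error at least $de^{-2}/4$ for some $u$. This error is at most $d$, so it exceeds $cd$ with probability at least $c$. Applying this to the signs of $\langle\widehat\beta,\phi_l\rangle$ gives
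$$\mathbb P\big(\|\widehat\beta-\beta_u\|_T^2\ge c\,\epsilon^{2-2/p}\big)\ge c .$$

In the polynomial case, choose $m=\lceil(C_1n^{r/(r+\gamma)})^{1/(1+a)}\rceil$. Then $\epsilon^{1-1/p}\asymp n^{-r\gamma/(r+\gamma)}$, and $\|\beta_u\|\le CC_1^{-r-\gamma}\le R$ for a large constant $C_1$.

In the logarithmic case, choose $m=n$. Then $d=1$ and $\epsilon\asymp\log^{-a}n$, so $\|\beta_u\|\to0$. This proves part A.

**Part B.** Take the $X_j$ independent with law $P_X$, and put $f=s_1^{-1/2}\phi_1$ and $v_j=\langle x_j,f\rangle$. Let the labels be symmetric signs. Let $\chi_j$ be the label of the latest mark in $(j-m,j]$, or zero if there is none. Set
$$\varepsilon_j=e_j+\Lambda\chi_jv_j. \tag{11}$$
These errors satisfy the stated conditions.

Choose $m$ maximal with $t_0:=m/\epsilon\le t_n$. Then $m\to\infty$, $m\le t_0/2$, $\pi=1/t_0$ and $t_0\asymp t_n$. Let the slope change from $0$ to $\kappa f$, where $\kappa=\epsilon\Lambda$. This $\kappa$ has the stated order, and $t_0\kappa^2\to\infty$.

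For $t>0$,
$$\mathcal Q(\eta+t)-\mathcal Q(\eta)=\sum_{\eta<j\le\eta+t}(\kappa^2v_j^2+2\kappa v_j\varepsilon_j).$$
For $t<0$ the analogous formula holds with the sign of the second term reversed.

With probability at least $c$, the interval $(\eta-t_0,\eta+t_0]$ contains exactly one mark, which is negative and lies in $(\eta+t_0/4,\eta+t_0/2]$. Condition on this event, which is independent of the $v_j$ and $e_j$.

By Kolmogorov's inequality, the terms not involving $\chi_j$ sum to $|t|\kappa^2+o_{\mathbb P}(t_0\kappa^2)$, uniformly for $|t|\le t_0$. The terms involving $\chi_j$ vanish for $|t|\le t_0/4$. At $t=\lfloor t_0\rfloor$ they sum to
$$-2\kappa\Lambda m\,(1+o_{\mathbb P}(1))=-2t_0\kappa^2(1+o_{\mathbb P}(1)).$$
With conditional probability tending to one, $\mathcal Q(\eta+\lfloor t_0\rfloor)$ is therefore smaller than every value of $\mathcal Q$ within $t_0/4$ of $\eta$. ∎

### E.2 Proof of Lemma 1

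**Part A.** Take a constant covariate, so that the model becomes $y_j=\kappa\mathbf 1\{j>\eta\}+\varepsilon_j$. For a small $c_0>0$, put
$$a_i=\frac{c_0}{(|i|+3)\log(|i|+3)} .$$
On $i\ge0$ this sequence is convex and decreases to zero. Its Fourier series $\Phi(\omega)$ is therefore a nonnegative combination of Fejér kernels. Since $\sum_ia_i=\infty$, Fatou's lemma gives $\Phi(\omega)\to\infty$ as $\omega\to0$.

Let $\varepsilon$ be centred Gaussian with autocovariance $\mathbf 1\{i=0\}+a_i$. All its covariance matrices dominate the identity. Consider any finite past and finite future at distance $m$, with canonical correlations $\rho_i$. Then
$$\sum_i\rho_i^2\le\sum_{i\ge m}ia_i^2\le Cc_0^2/\log(em).$$
For small $c_0$, the Kullback–Leibler divergence from the product law is $-\frac12\sum_i\log(1-\rho_i^2)\le\sum_i\rho_i^2$. Pinsker's inequality, followed by passage to the infinite past and future, gives $b(m)\le B\log^{-1/2}(em)$.

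Let $\Gamma$ be the covariance matrix of the sample. Let $v$ be the indicator vector of $(\eta,\eta+t]$, with Fourier transform $\widehat v$. Then
$$v^\top\Gamma^{-1}v=\sup_w\,(2w^\top v-w^\top\Gamma w)\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|\widehat v(\omega)|^2}{1+\Phi(\omega)}\,d\omega=o(t),$$
because $|\widehat v|^2/t$ is a Fejér kernel.

Take $\eta=\lfloor n/2\rfloor$ and $t=\lceil3C\kappa^{-2}\rceil$. The divergence between the models with changes at $\eta$ and $\eta+t$ is $\kappa^2v^\top\Gamma^{-1}v/2$, which tends to zero. No estimate can be within $C\kappa^{-2}$ of both locations, and the claim follows.

**Part B.** Use (11) with slope zero, $m=\Delta$ and $\pi=c_1/n$. Take a constant $\Lambda\in(0,1]$ with $\Lambda\|f\|\le R$. For small $c_1$, (10) holds. Call this model $\mathbb P_0$; it has no change.

With probability at least $c$, the interval $(1-\Delta,n]$ contains exactly one mark, which is positive and lies in $(n/5+1,3n/5]$. Given its position $i$, the sample has the law $\mathbb P_i$ of an independent Gaussian model with slope $\Lambda f$ on $[i,i+\Delta)$ and slope zero elsewhere. That model has two changes of size $\Lambda$ and spacings at least $\Delta$. Hence
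$$\mathbb P_0(\widehat{\mathcal K}=2)\ge c\min_i\mathbb P_i(\widehat{\mathcal K}=2),$$
which rules out uniform consistency. ∎
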